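# Shallow Tree Packings of Constant Weight from Short Disjoint Paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study packings of low-diameter spanning trees, the structure behind multi-message broadcast. A simple $n$-node graph is $(k,D)$-connected if every two nodes are joined by $k$ edge-disjoint paths of length at most $D$. The weight of a packing is the largest number of trees on one edge. Chuzhoy, Parter and Tan packed $k$ trees of diameter $O(D\log n)$ into such graphs with weight $O(\log n)$, and asked what is possible with smaller weight. For constant weight, their diameter bound is exponential in $D$.

We prove that every $(k,D)$-connected graph has $k/\mathrm{polylog}\,n$ spanning trees of diameter $\tilde O(D^3)$ with weight two. Weight one admits no bound polynomial in $D$ and $\log n$. For every even weight $W\ge4$, the diameter improves to $\tilde O(D^{1+2/(W-2)})$.

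We also prove a lower bound for every weight, on graphs with $k\le D^{1/W}$. Together, these results determine the weight needed, in the worst case over $k$, to pack $k/\alpha$ trees of diameter $RD$. It is $\Theta(1+\log D/\log(\alpha R))$ whenever $\alpha,R\ge\log^6n$ and $D\le n^{1/4}$. All our results concern the existence of packings.

## 1 Introduction

A standard way to broadcast many messages is to divide them among spanning trees and pipeline each share down its tree. More trees give more throughput, and shallower trees give less delay. Trees that overlap compete for bandwidth, and they fail together when a shared link fails.

Paramonov and Wattenhofer [19] used this approach on expanders and pointed to tree packing as the poorly understood core of the problem. Emdin, Guerraoui and Paramonov [9] have since settled the round complexity of broadcast on all graphs up to a polylogarithmic factor. The packings behind both results allow at least logarithmically many trees on an edge. When depth is ignored, no overlap is needed at all, by the theorem of Tutte and Nash-Williams [18, 22].

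This paper asks how much overlap shallow trees require. We show that two trees per edge suffice for polynomial depth, and that constantly many suffice for almost linear depth, at a polylogarithmic loss in the number of trees.

### 1.1 Model and Problem

The network is a simple undirected graph $G=(V,E)$ on $n\ge 2$ nodes. A *tree packing* is a list of spanning trees of $G$. As in [19], its *size* is the number of trees, its *diameter* is the largest diameter of a tree, and its *weight* is the largest number of trees containing one edge.

High edge connectivity and small graph diameter do not guarantee a shallow packing [5]. One needs the connectivity to be provided by short paths.

**Definition ([5]).** A graph is *$(k,D)$-connected* if every two nodes are joined by $k$ edge-disjoint paths of length at most $D$.

Fast broadcast forces this condition. If $M$ messages can be broadcast in $\tau$ rounds, with one message per edge and direction in each round, then the network is $(\lceil M/\tau\rceil,2\tau)$-connected. This follows from [8, Theorem 1 and Lemma 8] and Lemma 12 below.

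Chuzhoy, Parter and Tan [5, Section 1.2] asked which sizes and diameters can be guaranteed in a $(k,D)$-connected graph. In particular, they asked whether there are always $k/\mathrm{polylog}\,n$ edge-disjoint trees of diameter $D\,\mathrm{polylog}\,n$. They noted that even for constant or sublogarithmic weight, they had no diameter bound better than $O((101k\ln n)^D)$.

### 1.2 Preliminaries and Notation

Logarithms are binary, and $\tilde O$ hides powers of $\log n$. The letter $c$ denotes a sufficiently small positive absolute constant. Stated diameters and weights are upper bounds. Auxiliary graphs may have parallel edges.

For an edge set $F$ and a node set $X$, let $d_F(X)$ be the number of edges of $F$ with exactly one end in $X$. Both $d_F(X\cap Y)+d_F(X\cup Y)$ and $d_F(X\setminus Y)+d_F(Y\setminus X)$ are at most $d_F(X)+d_F(Y)$. These inequalities are called *submodularity* and *posimodularity*. Appendix A states the other tools we use, as Facts A–E.

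### 1.3 Our Contribution

Our first result replaces the exponential bound for weight two by a polynomial one. It assumes no relation between $k$ and $D$.

**Theorem 1.** *Every $(k,D)$-connected graph has a tree packing of size $\lfloor ck/\log^4n\rfloor$, diameter $O(D^3\log^7n)$ and weight $2$.*

The weight is best possible: with weight one, no diameter polynomial in $D$ and $\log n$ can be guaranteed for $k/\mathrm{polylog}\,n$ trees (Proposition 13). A larger constant weight brings the exponent of $D$ arbitrarily close to one.

**Theorem 2.** *For every even $W\ge4$, every $(k,D)$-connected graph has a tree packing of size $\lfloor ck/\log n\rfloor$, diameter $O(D^{1+2/(W-2)}\log^5n)$ and weight $W$.*

One can also pay in size instead of diameter.

**Theorem 3.** *For every integer $W\ge1$, every $(k,D)$-connected graph has a tree packing of size $\lfloor ck/(D^{1/W}\log^3n)\rfloor$, diameter $O(D\log^2n)$ and weight $W$.*

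For every constant weight, a polynomial loss in size or diameter is unavoidable.

**Theorem 4.** *Let $k\ge2$, $R\ge1$, $W\ge1$ and $D\ge(6000\,kRW)^W$ be integers. There is a $(k,D)$-connected graph on at most $D^4$ nodes in which any $W+1$ spanning trees of diameter at most $RD$ have a common edge.*

So the question of [5] has a negative answer even if edge-disjointness is relaxed to any constant weight. For fixed $W$, the exponent $1/W$ in Theorem 3 is optimal, and the exponent in Theorem 2 cannot go below $1+1/W$.

These theorems determine the trade-off between the three parameters. Let $W^*(n,D,\alpha,R)$ be the least $W\ge1$ with the following property: for every $k$, every $(k,D)$-connected graph on at most $n$ nodes has a tree packing of size $\lfloor k/\alpha\rfloor$, diameter $RD$ and weight $W$.

**Corollary 5.** *For sufficiently large $n$ and all positive integers $D\le n^{1/4}$ and $\alpha,R\ge\log^6n$,*
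$$W^*(n,D,\alpha,R)=\Theta\Big(1+\frac{\log D}{\log(\alpha R)}\Big).$$

Tightness here means tightness in the worst case over $k$, since the graphs of Theorem 4 have $k\le D^{1/W}$. We do not give distributed algorithms for our packings.

## 2 Related Work

**Previous Work.** The closest work is that of Chuzhoy, Parter and Tan [5]. For $k$-edge-connected graphs of diameter $D$, they obtain $\lfloor k/2\rfloor$ trees of weight $2$ and diameter $O((101k\ln n)^D)$, and show that this is nearly optimal in that class. For $(k,D)$-connected graphs they prove the following theorem, which is our starting point.

**Theorem 6** ([5, Theorem 1.4]). *Every $(k,D)$-connected graph has a tree packing of size $k$, diameter $O(D\log n)$ and weight $O(\log n)$.*

Chandra et al. [1] find $\Omega(k/\log n)$ edge-disjoint trees of diameter $O((n\log n)/\delta)$ in $k$-edge-connected graphs of minimum degree $\delta$. Lee et al. [15] also study edge-disjoint trees whose diameter is measured against $n/\delta$. Such bounds can be polynomial in $n$ when $D$ is polylogarithmic.

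**Broadcast.** Ghaffari [12] related optimal broadcast time to shallow tree packings. Paramonov and Wattenhofer [19] use branching random walks to pack $\delta$ trees of logarithmic diameter and weight into a random graph. Emdin, Guerraoui and Paramonov [8, 9] broadcast on general graphs along a nested sequence of node sets, each joined to the next by short paths. We use such a sequence too. Its new property in our construction is that distant members use disjoint edges.

**Routing and Steiner Trees.** The gap between weights one and two resembles the edge-disjoint paths problem, where congestion two permits a polylogarithmic approximation [4]. We use standard methods from that area: cutting trees into groups [2], ball growing [16], and rounding with the local lemma [21]. We also rely on Steiner tree packing [7], splitting-off [17] and edge sampling [14]. Claim 11 is a variant of a structural result of Hind and Oellermann [13], also used by Cheriyan and Salavatipour [3].

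## 3 Construction Overview

The construction has two parts. We first divide the task into levels so that each edge belongs to few levels. We then solve each level with weight one or two.

### 3.1 Dividing the Graph into Levels

We may assume that $D\le n$ and, by choosing $c$ small, that $n$ is large. Fix a node $s$ and the trees $T_1,\dots,T_k$ of Theorem 6. Let the integers $h=\Theta(D\log n)$ and $C=\Theta(\log n)$ bound their diameter and weight. Put
$$\lambda=\lceil k/2\rceil/C.$$

**Definition.** A *$p$-level* consists of a multigraph $H$ with at most $n$ nodes and $n^2$ edges, a root $z$, a set $U\subseteq V(H)\setminus\{z\}$ of terminals, and a family $\mathcal P$ of paths covering all edges of $H$, such that:

- every path leads from a terminal to $z$ and has length at most $h$;
- every terminal starts exactly $\lceil k/2\rceil$ paths;
- every edge lies on at most $C$ paths of any one terminal, and on at most $Cp$ paths in total.

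A *solution* of size $t$, depth $d$ and weight $w$ is a list of $t$ subgraphs of $H$. In each subgraph, every terminal is within distance $d$ of $z$, and every edge is in at most $w$ subgraphs.

By sending $1/C$ along each of its paths, any one terminal can send $\lambda$ units of flow to $z$ under unit capacities.

**Lemma 7.** *Let $g,\theta\ge2$ be integers with $\theta^{g-1}\ge16Ch$, and let $\ell=\lceil\log n\rceil$. There are sets*
$$V\setminus\{s\}=S_0\supseteq S_1\supseteq\dots\supseteq S_\ell=\emptyset$$
*and $32\theta$-levels $H_0,\dots,H_{\ell-1}$ with the following properties. The graph $H_j$ is a subgraph of $G$ with $S_{j+1}\cup\{s\}$ contracted to the root, and its terminals are $S_j\setminus S_{j+1}$. Every edge of $G$ belongs to at most $g$ levels.*

The difficulty is a circular dependence. High levels reserve edges, and this cuts off some terminals of low levels. Those terminals must move up, which makes the high levels reserve more edges. We show that the process stops while the sets still shrink geometrically.

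### 3.2 Solving a Level

**Lemma 8.** *Every $p$-level has a solution of size $\lfloor\lambda/9\rfloor$, depth $O(Cph)$ and weight $2$.*

Here we pack Steiner trees without regard to depth and cut them into pieces. A single flow then gives every piece its own short path to the root.

**Lemma 9.** *Every $p$-level has a solution of size $\lfloor c\lambda/\log^3n\rfloor$, depth $O(ph^2\log^2n)$ and weight $1$.*

Now no second copy of an edge is available. We show that a shortest structure keeping the terminals highly connected is made of short trails that branch as a forest. This yields many short routes between terminals with few conflicts, which we distribute at random.

## 4 Proof

We first derive Theorems 1–3 from Lemmas 7–9. We then prove Lemmas 8 and 9, and finish with Lemma 7.

### 4.1 From Levels to Tree Packings

Suppose that every level of Lemma 7 has a solution of size $t$, depth $d$ and weight $w$. For each $x\le t$, take the union of the $x$-th subgraphs of all levels, viewed as edge sets of $G$. In this union, every node of $S_j\setminus S_{j+1}$ is within distance $d$ of $S_{j+1}\cup\{s\}$. So every node is within distance $\ell d$ of $s$. BFS trees from $s$ in these unions form a packing of size $t$, diameter $2\ell d$ and weight $gw$.

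*Proof of Theorem 1.* Take $g=2$ and $\theta=16Ch=O(D\log^2n)$, and apply Lemma 9. The weight is $2$ and the diameter is $O(\ell\theta h^2\log^2n)=O(D^3\log^7n)$. The size follows from $\lambda=\Omega(k/\log n)$. ∎

*Proof of Theorem 2.* Take $g=W/2$ and $\theta=\lceil(16Ch)^{1/(g-1)}\rceil=O(D^{2/(W-2)}\log^2n)$, and apply Lemma 8. The weight is $W$ and the diameter is $O(\ell C\theta h)=O(\theta D\log^3n)$. ∎

*Proof of Theorem 3.* Take $\theta=2$ and $g=1+\lceil\log(16Ch)\rceil=O(\log n)$. Over all levels, an edge lies on at most $\Gamma=64Cg=O(\log^2n)$ paths. Put $b=\lceil6h^{1/W}\Gamma\rceil=O(D^{1/W}\log^3n)$.

Every node $v\ne s$ is a terminal of exactly one level. From its paths, form $t=\lfloor k/(2b)\rfloor$ disjoint batches of $b$ paths. Choose one path from every batch, uniformly and independently.

For every set of $W+1$ paths that come from distinct batches and share an edge, consider the event that all of them are chosen. It has probability $b^{-(W+1)}$. A path belongs to at most $h\Gamma^W$ such sets. So an event shares a batch with at most $(W+1)bh\Gamma^W$ events, itself included. Since $e(W+1)\le6^W$, Fact E gives a choice in which no event occurs.

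Every edge now lies on at most $W$ chosen paths. For each $x\le t$, the paths chosen from the $x$-th batches join every node to $s$ within distance $\ell h$. Take BFS trees as before. ∎

### 4.2 Solving a Level with Weight Two

*Proof of Lemma 8.* Every cut that separates $U\cup\{z\}$ has at least $\lambda$ edges. By Fact A, there are $\lfloor\lambda/9\rfloor$ edge-disjoint trees containing $U\cup\{z\}$. Root them at $z$ and put $\Lambda=2Cph$.

While a tree has depth at least $\Lambda$, take a deepest node $y$ and its ancestor $u$ at distance $\Lambda$. Detach the branch at $u$ that contains $y$, keeping $u$ in both parts, and call it a *piece*. The pieces are edge-disjoint. Each has at least $\Lambda$ edges and diameter at most $2\Lambda$. What remains of each tree has depth less than $\Lambda$.

It suffices to find edge-disjoint paths of length $O(h\log n)$, one from each piece to $z$. Adding to every tree the paths of its pieces then gives weight $2$ and depth $2\Lambda+O(h\log n)=O(Cph)$.

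**A fractional routing.** For every edge $e$, fix a path of $\mathcal P$ through $e$, and let the *tail* of $e$ be the part of that path from $e$ onwards. A piece $Q$ sends $1/|E(Q)|\le1/\Lambda$ along the tail of each of its edges. An edge lies on at most $Cph$ tails. So every piece sends one unit to $z$ along paths of length at most $h$, and every edge has load at most $1/2$.

**An integral routing.** Give each piece a source of one unit, joined to all its nodes by uncapacitated arcs of cost zero. Replace each edge of $H$ by two opposite arcs of capacity one and cost one, and let $z$ be the sink. This flow problem is feasible. Take an integral minimum-cost flow $\varphi$. Complementary slackness gives integer potentials $\pi$, with $\pi(z)=0$, such that:

1. if $\varphi$ uses an arc $(u,v)$ of $H$, then $\pi(u)\ge\pi(v)+1$;
2. if $\varphi$ uses neither arc of an edge $uv$, then $|\pi(u)-\pi(v)|\le1$;
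3. the unit of a piece $Q$ enters $H$ at a node that minimizes $\pi$ on $Q$.

By (1) and (3), the flow consists of edge-disjoint paths, and the path of $Q$ has length at most $\min_Q\pi$.

Let $X_i=\{v:\pi(v)\ge i\}$, and let $N_i$ be the number of pieces contained in $X_i$. For $i\ge1$, properties (1) and (3) show that $\varphi$ uses exactly $N_i$ edges of the cut around $X_i$.

Fix $i\ge4h$ and consider the $4h$ cuts around $X_j$ for $i-4h<j\le i$. The $N_i$ fractional units of the pieces inside $X_i$ cross all of them. In each cut, the edges used by $\varphi$ carry at most $N_j/2\le N_{i-4h}/2$ fractional units. By (2), every other edge belongs to at most one of the cuts. So a fractional path crosses at most $h$ of the cuts on such edges. Therefore
$$4hN_i\le2hN_{i-4h}+hN_i,$$
that is, $N_i\le\frac23N_{i-4h}$. There are at most $n^2$ pieces, so $N_i=0$ for some $i=O(h\log n)$. All paths of $\varphi$ are shorter than this $i$. ∎

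### 4.3 Solving a Level with Weight One

This section proves Lemma 9. Put $\sigma=\lfloor\lambda/2\rfloor$. We may assume that $U\neq\emptyset$ and $\sigma\ge2$, since otherwise there is nothing to prove.

**Step 1: A shortest skeleton.** Obtain $H^+$ from $H$ by joining every terminal $v$ to a new node $\hat v$ with $\sigma$ parallel edges. Call the nodes $\hat v$ and $z$ *ports*. The ports are pairwise $\sigma$-edge-connected in $H^+$.

A *skeleton* is a loopless multigraph obtained from $H^+$ by deleting edges, deleting non-ports and splitting off at non-ports, in which the ports are pairwise $\sigma$-edge-connected and all other nodes have degree three. These other nodes are called *forks*. The edges of a skeleton stand for edge-disjoint trails of $H^+$. The *length* of a skeleton edge is the number of edges of $H$ on its trail.

Any multigraph obtained by these operations in which the ports are still $\sigma$-edge-connected can be reduced further to a skeleton. To do so, delete loops, bridges and components without ports. This is harmless, because no bridge separates two ports. If a non-port of degree other than three remains, split off at it using Fact B, and repeat.

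Fix a skeleton $B$ of minimum total length and, subject to that, with the fewest edges.

**Claim 10.** *Every edge of $B$ has length at most $4h$.*

*Proof.* Let $f=ab$ be an edge of $B$. Let $F$ consist of the edges on the trails of all other skeleton edges, together with all edges at the nodes $\hat v$. Consider sets $X\subseteq V(H^+)\setminus\{z\}$ that contain a port. Each satisfies $d_F(X)\ge\sigma-1$, and $d_F(X)\ge\sigma$ unless $X$ contains exactly one of $a$ and $b$. Call such a set *deficient* if $d_F(X)=\sigma-1$.

Let $X$ and $Y$ be deficient sets containing $a$. If $X\cap Y$ had no port, then $X\setminus Y$ and $Y\setminus X$ would each contain a port and neither of $a,b$. Posimodularity would give $2\sigma\le2\sigma-2$. So $X\cap Y$ contains a port, and it is deficient by submodularity. Hence one port $\hat v$ lies in all deficient sets that contain $a$.

Give the edges of $H$ unit capacities, with cost zero inside $F$ and cost one outside. From $v$ to $z$ there is a flow of value $\sigma-1$ and cost zero. The paths of $v$ give a flow of value $2\sigma$ and cost at most $2\sigma h$. Mix these flows with coefficients $\sigma/(\sigma+1)$ and $1/(\sigma+1)$. The result has value $\sigma$ and cost less than $2h$.

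By integrality, adding at most $2h$ edges to $F$ makes $\hat v$ and $z$ $\sigma$-edge-connected. This repairs all deficient sets containing $a$. Do the same for $b$. The resulting graph reduces to a skeleton, whose total length is at most that of $B$, minus the length of $f$, plus $4h$. The claim follows from the choice of $B$. ∎

**Claim 11.** *The forks induce a forest in $B$.*

*Proof.* Call a node set *tight* if it separates two ports and exactly $\sigma$ edges of $B$ leave it. By the choice of $B$, every edge leaves some tight set.

Suppose there is a cycle of forks, possibly of length two. Among the tight sets containing some but not all of its nodes, let $X$ be minimal under inclusion. Take a node $u\in X$ on the cycle. If both cycle edges at $u$ left $X$, then fewer than $\sigma$ edges would leave $X\setminus\{u\}$. So some cycle edge $uu'$ lies inside $X$.

Let $Y$ be a tight set separating $u$ from $u'$. Both $X$ and $Y$ separate ports. After complementing $Y$ if necessary, there is therefore a port in $X\cap Y$ and a port outside $X\cup Y$. By submodularity, $X\cap Y$ is tight. It contains exactly one of $u,u'$, contradicting the minimality of $X$. ∎

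Root each tree of this forest. Every fork has at least two edges other than its parent edge. Choose two of them. Call the one with fewer forks below it *light*, breaking ties arbitrarily, and the other *heavy*.

The *descent* of a fork $u$ starts with the heavy edge of $u$ and then follows light edges until it reaches a port $\tau(u)$. A descent has at most $2+\log n$ edges, since each light edge halves the number of forks below. Descents are edge-disjoint: going up from any edge of a descent, the first heavy edge identifies its fork. A port $u$ has an empty descent, and $\tau(u)=u$.

**Step 2: A graph of routes.** From now on, identify $\hat v$ with $v$ and ignore the edges between them. We define a multigraph $K$ on $U\cup\{z\}$. Each edge $e$ of $K$ has a *mass* $m(e)$ and a *route*, which is a connected subgraph of $H$ containing both ends of $e$.

- *Main edges.* Every skeleton edge $f=ab$ gives an edge $\tau(a)\tau(b)$ of mass one. Its route $R_f$ is the union of the trails of $f$ and of the descents of $a$ and $b$. Let $y_f$ be either end of this main edge.
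- *Links.* Let $P\in\mathcal P$ start at $v$. List in order the edges of $P$ that lie on skeleton trails, and let $f_1,\dots,f_r$ be the corresponding skeleton edges, with repetition. Removing the listed edges leaves $r+1$ *stretches* of $P$, some possibly single nodes. Join consecutive members of the sequence $v,y_{f_1},\dots,y_{f_r},z$ by edges of mass $1/(Cph)$. The route of such a link is the corresponding stretch together with the routes $R_{f_i}$ on either side of it.

Discard loops. By Claim 10, every route has $O(h\log n)$ edges. Two edges of $K$ *conflict* if their routes share an edge of $H$. In particular, an edge conflicts with itself. We need three estimates.

**(a)** *The edges conflicting with a given edge have total mass at most $\Delta=O(\log n)$.*

A skeleton edge $f$ occurs at most $4h\cdot Cp$ times in the lists, and each occurrence takes part in two links. So the main edge of $f$ and the links built from $R_f$ have total mass at most $9$.

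A given trail is part of $R_f$ for at most four choices of $f$: its own skeleton edge, and the three edges at the fork whose descent contains it. Hence the routes containing that trail have mass at most $36$. An edge of $H$ on no trail lies on at most $Cp$ stretches, of total mass at most $1/h$. A route consists of $O(\log n)$ whole trails and at most $h$ other edges, which proves (a).

**(b)** *The edges at a terminal $v$ have total mass at most $40\sigma$.*

The port $\hat v$ has degree $\sigma$ in $B$, so at most $\sigma$ descents of forks end there. Hence at most $4\sigma$ main edges, counting loops, have $v$ as an end. With their links, they have mass at most $36\sigma$. The first links of the paths of $v$ add at most $\lambda/(ph)\le4\sigma$.

**(c)** *For every nonempty $Y\subseteq U$, the edges leaving $Y$ have mass at least $\max\{\sigma,\ \sigma|Y|/(ph)\}$.*

At least $\sigma$ skeleton edges leave $\tau^{-1}(Y)$, and their main edges leave $Y$. Moreover, each of the $\lceil k/2\rceil|Y|$ paths starting in $Y$ contributes a link that leaves $Y$. These links have mass $\lambda|Y|/(ph)$.

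**Step 3: Distributing the routes.** Let $\rho=c_1\log^2n/\sigma$ for a large constant $c_1$. We use $t=\lfloor1/(4\rho\Delta)\rfloor\ge\lfloor c\lambda/\log^3n\rfloor$ colors, and may assume $t\ge1$.

Every edge $e$ of $K$ picks every color independently with probability $\rho\,m(e)$. Let $K_x$ consist of the edges that picked color $x$. Let $K'_x$ consist of the edges of $K_x$ that conflict with no edge that picked another color. The $x$-th subgraph of our solution is the union of the routes of $K'_x$. These subgraphs are edge-disjoint by construction.

Fix $x$. By (c), every cut has expected size at least $c_1\log^2n$ in $K_x$. By Chernoff bounds and Fact C, with probability $1-O(n^{-2})$ all cuts of $K_x$ are within a factor of two of their expectations. Also, $\rho\Delta\le1$ and $K$ has polynomially many edges. So with probability $1-O(n^{-2})$, every edge of $K$ conflicts with at most $r=O(\log n)$ edges of $K_x$, where $r$ does not depend on $c_1$. Condition on such a $K_x$.

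An edge of $K_x$ is missing from $K'_x$ with probability at most $t\rho\Delta\le1/4$. The other colors picked by one edge of $K$ influence at most $r$ of these events. By Fact D, a cut of $K_x$ with $b$ edges loses more than half of them with probability at most $\exp(-b/(8r))$. The minimum cut of $K_x$ has at least $\frac12c_1\log^2n$ edges. For large $c_1$, Fact C shows that no cut loses more than half of its edges, with probability $1-O(n^{-2})$.

Since $t\le n$, some outcome has these properties for all colors. By (b) and (c), every terminal then has degree at most $80\rho\sigma$ in $K'_x$, and at least $\rho\sigma|Y|/(4ph)$ edges of $K'_x$ leave each $Y\subseteq U$.

For $i\ge1$, let $Y_i$ be the set of terminals at distance at least $i$, possibly infinite, from $z$ in $K'_x$. Every edge leaving $Y_i$ has an end in $Y_i\setminus Y_{i+1}$. Therefore
$$|Y_{i+1}|\le\Big(1-\frac1{320ph}\Big)|Y_i|.$$
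So every terminal is within $O(ph\log n)$ edges of $z$ in $K'_x$. Replacing edges by routes gives depth $O(ph^2\log^2n)$. This proves Lemma 9. ∎

### 4.4 Shrinking the Levels while Keeping Them Apart

*Proof of Lemma 7.* For $S\subseteq V$, let $A(S)$ be the set of edges on the paths from $S$ to $s$ in $T_1,\dots,T_k$. Then $|A(S)|\le kh|S|$. We arrange that level $j$ uses only edges of $A(S_j)\setminus A(S_{j+g})$.

For each $T_x$, fix a *tour*: a closed walk from $s$ that traverses every edge of $T_x$ twice. An *interval* is a set of consecutive positions of a tour. It *traverses* the steps between these positions, and it *owns* the nodes whose first visit is one of these positions.

For every $j\ge0$, we maintain a set $S_j$ and a partition of each tour into *$j$-intervals*. Initially $S_0=V\setminus\{s\}$, all other sets are empty, and each partition has one interval. A $j$-interval is *open* if it owns no node of $S_{j+1}\cup\{s\}$. Put $q=8\theta$, and apply the following rules in any order for as long as possible.

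1. If a $j$-interval traverses an edge of $A(S_{j+g})$, cut it in two at that step.
2. If a $j$-interval owns at least $2q$ nodes of $S_j$, cut it into two intervals that each own at least $q$ of them.
3. If a node $v\in S_j\setminus S_{j+1}$ is owned by an open $j$-interval in more than $k/2$ tours, add $v$ to $S_{j+1}$.

The sets only grow, and they remain nested.

**The sets stay small.** Consider any moment of the process and any $j$. An edge of $G$ occurs at most $2C$ times in the tours. So Rule 1 has cut $j$-intervals at most $2Ckh|S_{j+g}|$ times.

For Rule 2, fix a tour and sum $\max\{0,n_I-q\}$ over its $j$-intervals $I$, where $n_I$ is the number of nodes of $S_j$ that $I$ owns. Each node of $S_j$ has contributed at most one to this sum. Rule 1 does not increase the sum, and Rule 2 decreases it by $q$. Over all tours, Rule 2 has therefore cut $j$-intervals at most $k|S_j|/q$ times.

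Initially no $j$-interval is open. A cut increases the number of open $j$-intervals by at most one. Adding a node to $S_{j+1}$ decreases it by more than $k/2$. Hence
$$|S_{j+1}|\le\frac{|S_j|}{4\theta}+4Ch\,|S_{j+g}|.$$

Only finitely many sets are nonempty, so $M=\max_j\theta^j|S_j|$ is finite and positive. Multiplying the inequality by $\theta^{j+1}$ gives
$$\theta^{j+1}|S_{j+1}|\le\frac M4+\frac{4Ch}{\theta^{g-1}}M\le\frac M2.$$
So the maximum is attained at index zero, and $|S_j|<n/\theta^j$ at all times. In particular, $S_j$ stays empty for $j\ge\ell$. Only finitely many additions and cuts are possible, so the process stops.

**The paths.** Let $v\in S_j\setminus S_{j+1}$. Since Rule 3 no longer applies, we can choose $\lceil k/2\rceil$ tours in which the $j$-interval owning $v$ also owns a node $u\in S_{j+1}\cup\{s\}$. In each of these trees, take the path from $v$ to $u$ and stop it at its first node in $S_{j+1}\cup\{s\}$. Let $H_j$ be the union of these paths over all $v$, with $S_{j+1}\cup\{s\}$ contracted.

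The paths have length at most $h$. Those of one terminal come from distinct trees, so at most $C$ of them share an edge. Each path uses only edges that its interval traverses. An edge is traversed by at most $2C$ of the $j$-intervals, and each of them gives fewer than $2q$ paths, by Rule 2. So an edge lies on at most $4Cq=32C\theta$ paths, and $H_j$ is a $32\theta$-level.

Since $v,u\in S_j\cup\{s\}$, the paths lie in $A(S_j)$. By Rule 1, they avoid $A(S_{j+g})$. For $i\ge j+g$ we have $A(S_i)\subseteq A(S_{j+g})$, so $H_i$ and $H_j$ are edge-disjoint. Every edge therefore belongs to at most $g$ levels. ∎

## 5 Marking the Limits

We now prove the lower bounds. Write $\mathrm{dist}_k(u,v)$ for the least $L$ such that $u$ and $v$ are joined by $k$ edge-disjoint paths of length at most $L$. Appendix B proves the following lemma by the stable matching argument of Conforti, Hassin and Ravi [6].

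**Lemma 12.** *The function $\mathrm{dist}_k$ satisfies the triangle inequality.*

Both constructions use two gadgets, defined for even $k$.

A *cable* of length $L$ between $u$ and $v$ has nodes $u=x_0,x_1,\dots,x_L=v$ and, for each $i$, a copy of $K_{k+1}$ on $x_{i-1}$, $x_i$ and $k-1$ new nodes. Crossing it takes at least $L$ edges. Any two of its nodes are at $\mathrm{dist}_k$ at most $2L$.

A *coil* of height $m$ between $u$ and $v$ has a $u$–$v$ path of $km$ edges, called *wires*. The nodes of the path are assigned in order to the layers $0,1,\dots,m,m-1,\dots,0,1,\dots$. The path thus makes $k$ *sweeps* between layers $0$ and $m$, and both $u$ and $v$ are in layer $0$. Each layer has a new node, its *hub*, joined by a cable to every path node of that layer.

### 5.1 Constant Weight Costs a Power of $D$

*Proof of Theorem 4.* Round $k$ up to an even number, which at most doubles it. Put
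$$m=73WR,\qquad L=\Big\lfloor\frac{D}{18(W+1)}\Big\rfloor.$$
Since $18(W+1)\le36^W$ and $36\cdot146<6000$, we have $L\ge(km)^W$. Also $L\ge D/(72W)$, so $mL>RD$.

Start with a single wire $e_0=u_0v_0$. In each step $j=1,\dots,W+1$, replace every current wire by a coil between its ends, with cables of length $L$. The coils have height $m$ in the first $W$ steps and height $1$ in the last step.

The *block* of a wire is the subgraph that it eventually becomes. It meets the rest of the graph only in the two ends of the wire. The final wires in the block form a path between these ends, which we call the *line* of the wire.

**Size.** There are $k(km)^W\le kL$ final wires, so all coils together create at most $2kL$ wires and $4kL$ cables. Every node lies on a cable, and a cable has at most $2kL$ nodes. The graph is simple and has at most $8k^2L^2\le D^4$ nodes.

**Connectivity.** Consider a coil that replaced a wire $uv$. After its wires are replaced by their lines, each sweep has length at most $(km)^W\le L$. The sweeps give $k$ edge-disjoint paths from any layer to layer $0$. Extend them through the cables to the two hubs, noting that each cable is needed by at most two of them. So every hub is at $\mathrm{dist}_k$ at most $5L$ from the hub of layer $0$.

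By Lemma 12, every node on a cable of this coil is at $\mathrm{dist}_k$ at most $2L+5L+2L=9L$ from $u$. The node $u$ is $u_0$ or lies on a cable of the previous step. Hence every node is at $\mathrm{dist}_k$ at most $9(W+1)L\le D/2$ from $u_0$. The graph is therefore $(k,D)$-connected.

**A common edge.** Let $T'_1,\dots,T'_{W+1}$ be spanning trees of diameter at most $RD$. We find wires $e_1,\dots,e_{W+1}$ such that $e_j$ belongs to the coil replacing $e_{j-1}$, and $T'_j$ contains the line of $e_j$.

Let $j\le W$, and consider the path in $T'_j$ from the top hub of the coil replacing $e_{j-1}$ to an end of $e_{j-1}$. The cables of this coil stay within layers, and the coil is attached to the rest of the graph only in layer $0$. So for each $i=1,\dots,m$, the path crosses, from end to end, the block of some wire between layers $i$ and $i-1$.

These $m$ crossings are edge-disjoint, and $RD<mL$. Hence one of them has fewer than $L$ edges. It cannot use a cable, so it is the whole line of its wire. Call that wire $e_j$.

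In the last step, the wires of the coil form a cut. So $T'_{W+1}$ contains one of them, which we call $e_{W+1}$. The lines of $e_1,\dots,e_{W+1}$ are nested, so all the trees contain $e_{W+1}$. ∎

*Proof of Corollary 5.* For the lower bound, let $W=\lfloor\log D/(4\log(\alpha R))\rfloor$. We show that $W^*\ge W+1$, which is trivial if $W=0$. Otherwise put $k=(W+1)\alpha$. Since $W\le\log n\le\alpha$, for large $n$ we have $6000\,kRW\le(\alpha R)^4$. Theorem 4 now gives a graph on at most $D^4\le n$ nodes in which every packing of size $k/\alpha=W+1$ and diameter $RD$ has an edge in all its trees.

For the upper bound, suppose first that $\alpha\ge R$. Apply Theorem 3 with $W=1+\lceil3\log D/\log\alpha\rceil$. The size loses a factor $O(\alpha^{1/3}\log^3n)$, which is at most $\alpha$, and the diameter is at most $RD$.

If $R>\alpha$, apply Theorem 2 with the least even $W\ge4$ such that $W-2\ge14\log D/\log R$. The diameter is $O(DR^{1/7}\log^5n)$, which is at most $RD$, and the size is at least $\lfloor k/\alpha\rfloor$. In both cases $W=O(1+\log D/\log(\alpha R))$. ∎

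### 5.2 Weight One is not Enough

A recursive use of coils shows that the weight in Theorem 1 cannot be lowered.

**Proposition 13.** *For every even $k\ge2$ and every $r\ge1$, there is a $(k,10kr)$-connected graph on at most $(k+1)^{2r+1}$ nodes in which any two edge-disjoint spanning trees have diameter at least $2^r$.*

*Proof.* Let $G_0=K_{k+1}$, with two marked nodes $a,b$. For $r\ge1$, join two new marked nodes $a,b$ by $k$ coils of height $1$. Obtain $G_r$ by replacing every cable by a copy of $G_{r-1}$, with its node $a$ at the hub and its node $b$ on the path. Every node lies in one of these $k(k+1)$ copies, which gives the bound on the number of nodes.

In every $G_r$ we have $\mathrm{dist}_k(a,b)\le k$. So the two hubs of a coil are at $\mathrm{dist}_k$ at most $2k+1\le3k$, and every hub is at $\mathrm{dist}_k$ at most $4k$ from $a$. By induction and Lemma 12, every node is at $\mathrm{dist}_k$ at most $(4r+1)k\le5kr$ from $a$. Hence $G_r$ is $(k,10kr)$-connected.

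The $k$ wires of any coil, at any depth of the recursion, form a cut of $G_r$. So neither of two edge-disjoint spanning trees contains all wires of a coil. An $a$–$b$ path with this property must visit a hub of an outermost coil. It therefore crosses two copies of $G_{r-1}$, and by induction it has length at least $2^r$. ∎

Take $r=\lceil\log^2k\rceil$ and let $k$ grow. Then $D=O(k\log^2k)$ and $\log n=O(\log^3k)$, so $k$ exceeds every fixed power of $\log n$. Yet two edge-disjoint trees need diameter $k^{\log k}$, which exceeds every polynomial in $D$ and $\log n$.

## 6 Conclusion

We showed that $(k,D)$-connected graphs contain $k/\mathrm{polylog}\,n$ spanning trees of weight two and diameter polynomial in $D$ and $\log n$. With weight $O(1/\varepsilon)$, the diameter becomes $\tilde O(D^{1+\varepsilon})$, and this dependence on $\varepsilon$ is optimal up to a constant factor.

Three questions remain. First, the best exponent of $D$ lies between $3/2$ and $3$ for weight two, and between $1+1/W$ and $1+2/(W-2)$ for even $W\ge4$. Second, our lower bounds do not cover graphs in which $k$ is much larger than $D$, and better packings may exist there. Third, it is open whether our packings can be built in CONGEST in a number of rounds close to their diameter, as [9] achieves for polylogarithmic weight.

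## References

1. S. Chandra, Y.-J. Chang, M. Dory, M. Ghaffari, D. Leitersdorf. Fast broadcast in highly connected networks. *SPAA*, 2024.
2. C. Chekuri, S. Khanna, F. B. Shepherd. The all-or-nothing multicommodity flow problem. *SIAM J. Comput.* 42, 2013.
3. J. Cheriyan, M. R. Salavatipour. Packing element-disjoint Steiner trees. *ACM Trans. Algorithms* 3, 2007.
4. J. Chuzhoy, S. Li. A polylogarithmic approximation algorithm for edge-disjoint paths with congestion 2. *J. ACM* 63, 2016.
5. J. Chuzhoy, M. Parter, Z. Tan. On packing low-diameter spanning trees. *ICALP*, 2020. arXiv:2006.07486.
6. M. Conforti, R. Hassin, R. Ravi. Reconstructing edge-disjoint flow paths. *Oper. Res. Lett.* 31, 2003.
7. M. DeVos, J. McDonald, I. Pivotto. Packing Steiner trees. *J. Combin. Theory Ser. B* 119, 2016. arXiv:1307.7621.
8. G. Emdin, R. Guerraoui, A. Paramonov. On the completion time of broadcast. arXiv:2611.37489, 2026.
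9. G. Emdin, R. Guerraoui, A. Paramonov. Universally optimal CONGEST broadcast. arXiv:2612.30928, 2026.
10. P. Erdős, L. Lovász. Problems and results on 3-chromatic hypergraphs and some related questions. In *Infinite and Finite Sets*, 1975.
11. D. Gavinsky, S. Lovett, M. Saks, S. Srinivasan. A tail bound for read-$k$ families of functions. *Random Structures Algorithms* 47, 2015.
12. M. Ghaffari. Distributed broadcast revisited: Towards universal optimality. *ICALP*, 2015.
13. H. R. Hind, O. Oellermann. Menger-type results for three or more vertices. *Congr. Numer.* 113, 1996.
14. D. R. Karger. Random sampling in cut, flow, and network design problems. *Math. Oper. Res.* 24, 1999.
15. P.-H. Lee, P.-T. Lin, M.-T. Tsai, T.-A. Wu. A low-diameter Nash-Williams–Tutte theorem. arXiv:2611.05043, 2026.
16. T. Leighton, S. Rao. Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. *J. ACM* 46, 1999.
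17. W. Mader. A reduction method for edge-connectivity in graphs. *Ann. Discrete Math.* 3, 1978.
18. C. St. J. A. Nash-Williams. Edge-disjoint spanning trees of finite graphs. *J. London Math. Soc.* 36, 1961.
19. A. Paramonov, R. Wattenhofer. Broadcast in almost mixing time. arXiv:2502.02165, 2025.
20. J. Spencer. Asymptotic lower bounds for Ramsey functions. *Discrete Math.* 20, 1977.
21. A. Srinivasan. An extension of the Lovász local lemma, and its applications to integer programming. *SIAM J. Comput.* 36, 2006.
22. W. T. Tutte. On the problem of decomposing a graph into $n$ connected factors. *J. London Math. Soc.* 36, 1961.

## Appendix A: Technical Tools

**Fact A** ([7, Theorem 1.4]). If every edge cut of a multigraph that separates a node set $S$ has at least $5t+4$ edges, then there are $t$ edge-disjoint trees that each contain $S$.

*Splitting off* two edges $xu$ and $uy$ at $u$ means replacing them by one edge $xy$.

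**Fact B** ([17], in the form of [7, Theorem 2.1]). Let $u$ be a node of a multigraph that has degree two or at least four and is incident with no bridge. Then some pair of edges can be split off at $u$ without changing the edge connectivity between any two other nodes.

**Fact C** ([14]). A weighted multigraph on at most $n$ nodes with minimum cut $\mu>0$ has $O(n^{2a})$ cuts of value at most $a\mu$, for every $a\ge1$. Consequently, if each cut of value $b$ fails with probability at most $n^{-10b/\mu}$, then no cut fails with probability $1-O(n^{-2})$.

**Fact D** ([11]). Let $Y_1,\dots,Y_b$ be indicator variables determined by independent random variables, each of which influences at most $r$ indicators. Then for every $\varepsilon>0$,
$$\Pr\Big[\sum_iY_i\ge\mathbb E\sum_iY_i+\varepsilon b\Big]\le\exp(-2\varepsilon^2b/r).$$

**Fact E** (local lemma [10, 20]). Suppose each of finitely many events has probability at most $x$ and is mutually independent of all but at most $d$ of the others. If $ex(d+1)\le1$, then with positive probability none of them occurs.

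## Appendix B: Technical Proofs

*Proof of Lemma 12.* Let $u,w,v$ be distinct nodes. Let $P_1,\dots,P_k$ be edge-disjoint $u$–$w$ paths, and let $Q_1,\dots,Q_k$ be edge-disjoint $w$–$v$ paths.

Form a bipartite multigraph on these two families. Join $P_i$ and $Q_j$ once for every edge that they share, and once more by a dummy edge. The path $P_i$ prefers shared edges that are closer to $u$ along it, and $Q_j$ prefers those closer to $v$. Both rank dummy edges last, in any order. The Gale–Shapley algorithm gives a stable matching, which is perfect because of the dummy edges.

If $P_i$ and $Q_j$ are matched by a shared edge $e$, keep $P_i$ up to and including $e$, and keep $Q_j$ from $e$ onwards. If they are matched by a dummy edge, keep both paths whole. In either case, the kept parts contain a $u$–$v$ path of length at most $|P_i|+|Q_j|$.

Suppose an edge lay in the kept parts of some $P_i$ and $Q_j$ that are not matched to each other. Both would strictly prefer it to their matching edges, contradicting stability. So the $k$ resulting paths are edge-disjoint. ∎
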